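# Training One Class at a Time Is Linear Estimation: Theory, Minimax Rates, and Exact Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generative classifiers, including the Deep Copula Classifier, fit a score to each class separately and predict the class with the larger score. We show that the power of *all* such classifiers is governed by linear estimation. Suppose the difference between the two class parameters lies in a set $\mathcal D$, and let $\Lambda_n(\mathcal D)$ be the minimax risk of linear estimators of that difference. In a nonparametric copula model and in the Gaussian model, the best attainable excess risk has order $\sqrt{\Lambda_n(\mathcal D)}$ for every solid orthosymmetric $\mathcal D$. For Gaussian classes and an arbitrary subset $\mathcal D$ of the unit ball, uniform consistency is possible exactly when $\Lambda_n(\mathcal D)\to0$. When the difference is a sum of many small effects, we also find the exact limiting error. With $d$ features, $n$ samples per class and separation $D$, it equals $\Phi\big(-D^2/(2\sqrt{D^2+2d/n})\big)$ for sparse, group-sparse and low-rank differences alike. The nearest-centroid rule, which ignores the structure, attains this error.

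## 1. Introduction

A generative classifier learns what each class looks like and then compares the fitted descriptions. The Deep Copula Classifier (DCC) of Aich and Aich (2025) is a flexible example: each class receives its own marginals and its own neural copula. Its authors report an excess risk of order $n^{-r/(2r+d)}$ for $r$-smooth copulas. They leave open both lower bounds and the role of sparsity when $d\gg n$.

That rate is the cost of learning each class completely. Classification requires only the difference between the classes, which may be far simpler. The distinction is suggested by the DCC study itself, where pooling the marginals across classes raises accuracy from $0.873$ to $0.971$. Could a better score, still fitted to one class alone, take advantage of what the classes have in common?

We answer this question in two models, with no restriction on architecture, training objective or computation. Separate training exploits the structure of the difference to the extent that a linear estimator can. Our contributions are:

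1. **Copula Rates.** For every solid orthosymmetric set of differences between two copula densities in a coefficient box, the optimal rate is the linear rate (Theorem 1).
2. **Arbitrary Structure.** For Gaussian classes and any set of mean differences in the unit ball, optimal excess risk and linear risk bound each other polynomially, with universal constants (Theorem 2).
3. **Exact Error.** When the difference is a sum of many small independent effects, only its covariance matters, and the linear risk determines the limiting error exactly (Theorem 3).

The loss can be large. With $d=100n$ and a sparse mean difference of length $4$, joint training has limiting error $2.3\%$, while the best separately trained classifier has limiting error $29.3\%$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 gives the classifiers that attain them, and Section 6 concludes. All proofs are in Appendix A.

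## 2. Related Work

### 2.1 Generative and Discriminative Classification

Vapnik (1998) advised against solving density estimation on the way to classification. Efron (1975), Ng and Jordan (2001) and Zheng et al. (2023) compare particular generative and discriminative procedures. Yang (1999) gives minimax classification rates over general smoothness classes. Separate training is also attractive in class-incremental learning (van de Ven et al., 2021; Khademi Nori and Kim, 2024).

The framework of two learners whose scores are compared is due to Goldberg (2001, 2006), who gave algorithms for several concept classes. The closest earlier lower bound is that of Long, Servedio and Simon (2007). They construct a particular problem that a discriminative learner solves and no generative learner does.

### 2.2 Linear Estimation and High-Dimensional Classification

Linear estimators are asymptotically optimal over Sobolev ellipsoids (Pinsker, 1980). They cannot distinguish a set from its quadratic convex hull (Donoho, Liu and MacGibbon, 1990), and they lose in rate over sparse bodies (Donoho and Johnstone, 1998).

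The limiting error of the nearest-centroid rule is classical (Raudys and Young, 2004), and Hall and Pham (2010) study optimality properties of centroid methods. Joint training can do much better under sparsity (Fan and Fan, 2008; Ingster, Pouet and Tsybakov, 2009).

### 2.3 Sources of the Methods

Lemma 1 uses an idea from estimation under communication constraints: a short message is sensitive to few parameter directions (Shamir, 2014; Barnes, Han and Özgür, 2020). Our scores are real numbers of unlimited precision, so we combine this idea with dyadic chaining over thresholds. Theorem 3 uses a leave-one-out argument in the style of Stein, and a differential inequality for the Gaussian isoperimetric profile of the kind used by Bakry and Ledoux (1996). The conclusion is similar in spirit to the reduction of streaming algorithms to linear sketches by Li, Nguyen and Woodruff (2014).

To our knowledge, both the equivalence with linear estimation and the exact lower bound are new.

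## 3. Notation

**Data.** The label $Y\in\{0,1\}$ is uniform. The training data are independent samples $S_0,S_1$, with $n$ points from each class.

**Risks.** $R(\widehat Y)$ is the error probability, averaged over the training data, and $R^*$ is the Bayes error.

**Norms.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm. The Kolmogorov distance is $d_K$.

**Gaussian quantities and constants.** $\Phi$ and $\varphi$ are the standard normal CDF and density. Positive constants $c,C$ may vary between occurrences. They are universal unless a dependence is stated.

## 4. Theoretical Framework

**Definition 4.1 (Class-wise classifier).** A classifier is *class-wise* if
$$\widehat Y(x)=\mathbb I\{s_1(x;S_1,\omega)>s_0(x;S_0,\omega)\},$$
where $s_0,s_1$ are measurable real functions and $\omega$ is a shared random seed, independent of the data.

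**Notes.**

- The scores may depend on $n$ and on the model. They need not be densities.
- The DCC rule with per-class marginals is class-wise, at any temperature.
- The lower bounds also cover an i.i.d. labeled sample of size $n$. Put the class counts in $\omega$ and discard the surplus points.

**Definition 4.2 (Linear risk).** For a nonempty set $\mathcal D$, let
$$\Lambda_n(\mathcal D)=\inf_A\ \sup_{\delta\in\mathcal D}\Big\{|(I-A)\delta|^2+\tfrac2n\|A\|_F^2\Big\},\tag{1}$$
where $A$ ranges over matrices with finitely many nonzero entries. This is the minimax risk of estimators $A\hat\delta$ when $\hat\delta\sim N(\delta,\frac2nI)$.

If $\delta$ is random and $\Sigma=\mathbb E\delta\delta^\top$ has eigenvalues $\lambda_i$, the mean of the expression in braces is minimized at $\Omega=\Sigma(\Sigma+\frac2nI)^{-1}$. The minimum is
$$\ell_n(\Sigma)=\sum_i\frac{2\lambda_i}{2+n\lambda_i}.$$

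### 4.1 Models and Regularity Conditions

**(C) Unknown copulas, known marginals.** Let $(\phi_j)_{j\ge1}$ be orthonormal in $L^2([0,1]^d)$, with $|\phi_j|\le\kappa$ and with all one-dimensional marginals equal to zero. Let $b_1\ge b_2\ge\dots>0$ satisfy $\kappa\sum_jb_j\le\frac12$, and put
$$\mathcal B=\prod_j[-b_j,b_j],\qquad f_a=\sum_ja_j\phi_j.$$
Class $y$ has density $c_y=1+f_{a_y}$ with $a_y\in\mathcal B$. This is a copula density with values in $[\frac12,\frac32]$. The difference $\delta=a_1-a_0$ lies in a given set $\mathcal D\subset\mathcal B$.

**(G) Known copula, unknown marginal locations.** Class $y$ has law $N(\mu_y,I_d)$. The midpoint $\bar\mu=(\mu_0+\mu_1)/2$ is unrestricted, and $\delta=\mu_1-\mu_0\in\mathcal D$. A known nonsingular common correlation matrix reduces to this case by whitening.

In either model, define
$$E_n(\mathcal D)=\inf_{\widehat Y\text{ class-wise}}\ \sup\ \{R(\widehat Y)-R^*\},$$
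with the supremum over all admissible pairs of classes.

We call $\mathcal D$ *solid* (short for solid orthosymmetric) if $\delta\in\mathcal D$ and $|\delta'_j|\le|\delta_j|$ for all $j$ imply $\delta'\in\mathcal D$. Ellipsoids, $\ell_p$ bodies, Besov bodies, sparsity constraints and their intersections are solid.

### 4.2 Minimax Rates

**Theorem 1 (Copula classes).** *In model (C), every solid $\mathcal D\subset\mathcal B$ and every $n$ satisfy*
$$c\sqrt{\Lambda_n(\mathcal D)}\le E_n(\mathcal D)\le\sqrt{\Lambda_n(\mathcal D)},$$
*where $c>0$ depends only on $\kappa$.*

The proof is in Appendix A.3.

For an example, take the normalized products $\prod_i\cos(\pi l_iu_i)$ with at least two nonzero frequencies, ordered by $|l|$. Let $b_j=c_0j^{-1/2-r/d}$, with $r>d/2$ and $c_0$ small. The resulting copula densities lie in $W_2^{r'}$ for all $r'<r$.

**Corollary 4.1 (Sparse change in dependence).** *In this example, let $\mathcal D$ consist of the vectors in $\mathcal B$ with at most $k$ nonzero coordinates, where $1\le k\le n^{d/(2r+d)}$. With constants depending on $r,d,c_0$,*
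$$E_n(\mathcal D)\asymp\big(k^d\,n^{-(2r+d)}\big)^{1/(4r+4d)}.$$
*Joint training achieves excess risk $O(\sqrt{k\log(2n)/n})$.*

The proof is in Appendix A.4. At the largest $k$, the class-wise rate is the DCC rate $n^{-r/(2r+d)}$. For bounded $k$, it is polynomially slower than the joint rate.

**Theorem 2 (Arbitrary structure).** *In model (G), let $\mathcal D$ be any nonempty subset of the unit ball. For all $n$ and $d$:*

1. $c\,\Lambda_n(\mathcal D)^4\le E_n(\mathcal D)\le C\sqrt{\Lambda_n(\mathcal D)}$.
2. *If $\mathcal D$ is solid, then $E_n(\mathcal D)\ge c\sqrt{\Lambda_n(\mathcal D)}$.*
3. *If $\mathcal D$ lies on the unit sphere, then $E_n(\mathcal D)\le C\Lambda_n(\mathcal D)$.*

*Hence, along any sequence of dimensions and sets, $E_n\to0$ if and only if $\Lambda_n\to0$.*

The proof is in Appendix A.6. Parts 2 and 3 show that no single exponent describes every set.

The linear risk depends on $\mathcal D$ only through the convex hull of $\{\delta\delta^\top:\delta\in\mathcal D\}$. Call a set of unit vectors *isotropic* if it supports a distribution with second moment $I/d$. By Lemma 2(a) below and the choice of a scalar $A$, every isotropic set has $\Lambda_n=2d/(n+2d)$, the same value as the whole sphere. Examples are:

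- an orthonormal basis, or any unit-norm tight frame;
- the rank-one matrices or tensors of unit norm;
- the curve $t\mapsto\sqrt{2/d}\,(\cos jt,\sin jt)_{j\le d/2}$, for even $d$.

### 4.3 Exact Error

**Theorem 3 (Only the covariance matters).** *In model (G), let $\delta=\zeta_1+\dots+\zeta_k$, where the $\zeta_i$ are i.i.d., centered, and satisfy $|\zeta_i|\le\Delta$. Put $\Sigma=\mathbb E\delta\delta^\top$. All of these, and $d$, may depend on $n$. Suppose that, as $n\to\infty$,*
$$k\to\infty,\qquad\Delta\to0,\qquad(1+k\Delta^2)\,n\|\Sigma\|=O(1).$$
*Then*
$$\inf_{\widehat Y\text{ class-wise}}\ \sup_{\bar\mu}\ \mathbb E_\delta R(\widehat Y)=\Phi\Big(-\tfrac12\sqrt{\mathbb E|\delta|^2-\ell_n(\Sigma)}\Big)+o(1).$$

The proof is in Appendix A.7. The Bayes error is $\Phi(-|\delta|/2)$, so the best class-wise classifier loses exactly the linear risk from the squared separation.

**Corollary 4.2 (Nearest centroid is exactly minimax).** *In model (G), let $\Theta$ be isotropic. Let $\mathcal D$ consist of the linear combinations of at most $k$ elements of $\Theta$ that have norm at least $D$. Suppose that*
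$$n,k\to\infty,\qquad n=O(d),\qquad D^2/k\to0,\qquad\frac{D^4}{D^2+2d/n}\to V\in(0,\infty).$$
*Then the minimax error probability of class-wise classifiers converges to $\Phi(-\sqrt V/2)$, and the nearest-centroid rule attains this limit.*

The proof is in Appendix A.8. The limit depends on neither $k$ nor $\Theta$. In contrast, for coordinate sparsity with fixed $D$ and $k\log d=o(n)$, joint training attains $\Phi(-D/2)$. Taking $D=4$ and $d=100n$ gives the figures in the introduction.

## 5. Algorithm and Implementation

One procedure attains all the class-wise upper bounds.

### 5.1 Training Procedure

**Algorithm 1.**

1. Before seeing data, choose a matrix $A$ that nearly minimizes (1). In model (G), take it symmetric. For Theorem 3 take $A=\Omega$, and for Corollary 4.2 take $A=I$.
2. In model (C), let $\hat a_{yj}$ be the average of $\phi_j$ over $S_y$, and set $s_y=1+f_{A\hat a_y}$.
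3. In model (G), let $\bar X_y$ be the mean of $S_y$, and set $s_y(x)=-\langle x-\bar X_y,A(x-\bar X_y)\rangle$.

### 5.2 Prediction Procedure

Predict $1$ if $s_1(x)>s_0(x)$, and $0$ otherwise. The smoothing is the same for both classes and is tuned to their difference. The resulting scores can therefore be poor estimates of the individual densities.

## 6. Conclusion and Future Work

In the models studied here, linear estimation describes what training one class at a time can achieve. It gives the rate for solid sets, the condition for consistency for arbitrary sets, and the exact error for sums of many small effects. A larger network or a different per-class objective cannot improve on these limits. Doing so requires a step that uses both samples beyond comparing two scores.

The results concern two equally likely classes in models (C) and (G). They do not cover pooled marginals, jointly trained layers, or a decision threshold refitted on both classes. We do not claim that the exponent $4$ in Theorem 2 is optimal. Its best value remains open, as does the exact error when the number of effects stays bounded.

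## Appendix A. Detailed Proofs

### A.1 Sensitivity of a thresholded score

**Lemma 1.** *Let $\xi\in\mathbb R^m$ be a centered random vector with $\|\langle z,\xi\rangle\|_4\le M|z|$ for all $z$. Let $s$ be a real random variable on the same space, and put*
$$g_z(\tau)=\mathbb E[\langle z,\xi\rangle\,\mathbb I\{s\le\tau\}].$$
*There is a seminorm $N$ on $\mathbb R^m$ such that:*

- *(a) $|g_z(\tau)|\le N(z)$ for all $\tau$.*
- *(b) $|\int g_z\,d(\nu-\nu')|\le N(z)\,d_K(\nu,\nu')^{1/4}$ for all probability laws $\nu,\nu'$ on $\mathbb R$.*
- *(c) $\mathbb EN(\zeta)^2\le CM^2\|\mathbb E\zeta\zeta^\top\|$ for every random vector $\zeta$.*

*The same $N$ works with $s<\tau$ in place of $s\le\tau$.*

**Proof.** Let $F$ be the CDF of $s$. Put $U=F(s-)+U'(F(s)-F(s-))$, where $U'$ is an independent uniform variable. Then $U$ is uniform, and almost surely
$$\{s\le\tau\}=\{U\le F(\tau)\},\qquad\{s<\tau\}=\{U\le F(\tau-)\}.$$
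In both cases $g_z$ is the composition of a nondecreasing map with
$$h(q)=\mathbb E[\langle z,\xi\rangle\mathbb I\{U\le q\}].$$
The function $h$ is continuous and vanishes at $0$ and $1$.

For a dyadic interval $J$ of length $2^{-l}$, put $v_J=\mathbb E[\xi\,\mathbb I\{U\in J\}]$. Hölder's inequality gives $|v_J|\le M2^{-3l/4}$. Define
$$\alpha_l(z)^2=\sum_{|J|=2^{-l}}\langle z,v_J\rangle^2,\qquad N(z)=2\sum_{l\ge1}2^{l/8}\alpha_l(z).$$
Then $\mathbb E\alpha_l(\zeta)^2\le M^22^{-l/2}\|\mathbb E\zeta\zeta^\top\|$, and Minkowski's inequality gives (c).

Put $q_l=2^{-l}\lfloor2^lq\rfloor$ and $h_l(q)=h(q_l)-h(q_{l-1})$, so that $h=\sum_{l\ge1}h_l$. On each dyadic interval of length $2^{1-l}$, the function $h_l$ is zero on the left half $J$ and equals $\langle z,v_J\rangle$ on the right half. Thus $|h_l|\le\alpha_l(z)$, which gives (a).

The total variation of $h_l$ is at most $2^{1+l/2}\alpha_l(z)$, and composition with a nondecreasing map cannot increase it. The contribution of $h_l$ to the integral in (b) is therefore at most
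$$2\alpha_l(z)\min\{1,2^{l/2}d_K\}\le2\cdot2^{l/8}\alpha_l(z)\,d_K^{1/4}.$$
Summing over $l$ proves (b). ∎

The construction is explicit, so $N$ is measurable in any parameter on which the law of $(\xi,s)$ depends measurably.

### A.2 Least favorable priors

**Lemma 2.** *Let $\mathcal D\subset\mathbb R^m$ be bounded and nonempty, and write $\Lambda=\Lambda_n(\mathcal D)$.*

- *(a) $\Lambda=\sup\ell_n(\mathbb E\delta\delta^\top)$, with the supremum over finitely supported priors on $\mathcal D$. A symmetric matrix attains (1).*
- *(b) Suppose $\mathcal D$ is solid and $0<\gamma\le1$. Some finitely supported prior on $\mathcal D$, invariant under coordinate sign changes, satisfies*
$$|\delta|=\gamma\sqrt{\Lambda/8}\quad\text{almost surely},\qquad\mathbb E\delta\delta^\top\preceq(\gamma^2/n)I.$$

**Proof.** (a) The averaged risk is convex and continuous in $A$, and affine in $\Sigma\in\operatorname{conv}\{\delta\delta^\top\}$. Its unrestricted minimizer $\Omega$ lies in the compact convex set $\{0\preceq A\preceq I\}$. By Sion's minimax theorem, some matrix in that set has worst-case risk $\sup\ell_n(\Sigma)$. No matrix does better, because a worst-case risk is at least an averaged one.

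(b) Assume $\Lambda>0$. Taking $A$ diagonal with entries in $\{0,1\}$ shows that $\ell_n(\Sigma)\le\sum_j\min(\Sigma_{jj},2/n)$. Choose a prior with $\ell_n\ge\Lambda/2$. By shrinking its coordinates, we can arrange that $\mathbb E\delta_j^2\le2/n$ and $\mathbb E|\delta|^2=\rho^2$, where $\rho^2=\Lambda/2$.

Reweight this prior by $|\delta|^2\,\mathbb I\{|\delta|\ge\rho/2\}$, whose mean is at least $3\rho^2/4$. Then shrink each vector to length $\gamma\rho/2$. The new second moment of each coordinate is at most
$$\frac{\gamma^2\rho^2}{4}\cdot\frac{2/n}{3\rho^2/4}\le\frac{\gamma^2}n.$$
Finally, attach independent uniform signs, which makes the second-moment matrix diagonal. ∎

### A.3 Proof of Theorem 1 (Copula classes)

Constants in this proof may depend on $\kappa$, and $\kappa\ge1$ by orthonormality. Write $\Lambda=\Lambda_n(\mathcal D)$. If a classifier predicts $1$ at $x$ with probability $G_x$, then
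$$R=\tfrac12-\tfrac12\int f_\delta(x)G_x\,dx,\qquad R^*=\tfrac12-\tfrac14\|f_\delta\|_1.\tag{2}$$
Suppose a finitely supported $\delta$ has fixed magnitudes and independent uniform signs. Khintchine's inequality gives
$$\mathbb E\|f_\delta\|_1\ge\frac1{\sqrt3}\int\Big(\sum_j\delta_j^2\phi_j^2\Big)^{1/2}\ge\frac{|\delta|}{\sqrt3\,\kappa}.\tag{3}$$
The last step holds because the sum is at most $\kappa^2|\delta|^2$ and integrates to $|\delta|^2$.

**Step 1: Upper bound.** Put $w=A(\hat a_1-\hat a_0)$. Each $\hat a_y$ is unbiased, with covariance at most $\frac3{2n}I$. Hence
$$\mathbb E|w-\delta|^2\le|(I-A)\delta|^2+\tfrac3n\|A\|_F^2.$$
Where Algorithm 1 disagrees with the Bayes rule, $|f_\delta|\le|f_w-f_\delta|$. Its excess risk is therefore at most $\frac12\mathbb E|w-\delta|$. Optimizing $A$ gives the upper bound.

**Step 2: Reduction to $n$ coordinates.** Assume $\Lambda>0$, and let $\mathcal D'$ be the part of $\mathcal D$ supported on the first $n$ coordinates. Then
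$$\Lambda\le\Lambda_n(\mathcal D')+T,\qquad T=\sup_{\delta\in\mathcal D}\sum_{j>n}\delta_j^2\le b_n\sum_jb_j\le\frac1{4n}.$$

Suppose first that $T\ge\Lambda/2$. By solidity and (3), some $\delta\in\mathcal D$ satisfies $\Lambda/3\le|\delta|^2\le1/(4n)$ and $\|f_\delta\|_1\ge c|\delta|$. Consider the two problems $(a_0,a_1)=(0,\pm\delta)$. Their training laws have Kullback–Leibler divergence at most $8n|\delta|^2\le2$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-2}/2$. The Bayes labels are opposite wherever $f_\delta\ne0$, so the average excess risk is at least $e^{-2}\|f_\delta\|_1/8\ge c\sqrt\Lambda$.

We may therefore assume that $\Lambda_n(\mathcal D')\ge\Lambda/2$.

**Step 3: Hiding the difference from each class.** Apply Lemma 2(b) to $\mathcal D'$, and let $D\ge\gamma\sqrt\Lambda/4$ be the resulting norm. Round each nonzero $|\delta_j|$ down to $t_j=b_j/L_j$, where $L_j=\lceil b_j/|\delta_j|\rceil$. Put $t_j=0$ if $\delta_j=0$. Then
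$$D/2\le|t|\le D,\qquad\lambda_j:=\mathbb Et_j^2\le\gamma^2/n.$$

Given $t$, generate the coordinates $j\le n$ independently:

- If $t_j=0$, draw $m_j$ uniformly from $[-b_j,b_j]$.
- If $t_j>0$, cut $[-b_j,b_j]$ into $L_j$ cells of length $2t_j$, and draw $m_j$ uniformly from the union of their middle halves.

With independent uniform signs $\epsilon_j$, set
$$a_{1j}=m_j+\epsilon_jt_j/2,\qquad a_{0j}=m_j-\epsilon_jt_j/2.$$
All later coordinates are zero. From now on $\delta_j=\epsilon_jt_j$, so $\delta\in\mathcal D$.

Given $t$, each of $a_0$ and $a_1$ is exactly uniform on $\prod_{j\le n}[-b_j,b_j]$. Moreover, for $|\theta|\le\frac12$, the density of $m_j+\theta t_j$ is at most twice the uniform density.

**Step 4: Bounding the advantage.** Fix the seed and the test point $x$. Let $U_1,\dots,U_n$ be a sample from $1+f_a$, and put $\phi=(\phi_1,\dots,\phi_n)$. The gradient of the log-likelihood in $a$ is
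$$\xi=\sum_{i=1}^n\frac{\phi(U_i)}{1+f_a(U_i)}.$$
In any unit direction, each summand is centered, has variance at most $2$, and is bounded by $2\kappa\sqrt n$. Thus Lemma 1 applies to $\xi$ and $s_y(x;\cdot)$ with $M^4=(12+8\kappa^2)n^2$. Call the resulting seminorm $N_y(a,\cdot)$. Part (c), with $\zeta$ uniform on the basis vectors, gives
$$\sum_{j\le n}N_y(a,e_j)^2\le Cn.$$

Conditioning on the other class's score and using part (a) gives
$$|\partial G_x/\partial a_{yj}|\le N_y(a_y,e_j).$$
This bound does not depend on the other class's parameter.

Let $\bar N_{yj}$ be the mean of $N_y(a,e_j)$ for uniform $a$. Move $\epsilon_j$ continuously from $-1$ to $1$. The two distributional facts in Step 3 give
$$|\mathbb E[\delta_jG_x]|\le\lambda_j(\bar N_{0j}+\bar N_{1j}).$$
By Cauchy–Schwarz,
$$|\mathbb E[f_\delta(x)G_x]|\le C\Big(n\sum_j\lambda_j^2\Big)^{1/2}\le C\gamma D.$$
By (2) and (3), the average excess risk is at least $cD-C\gamma D$. A sufficiently small constant $\gamma$ completes the proof. ∎

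### A.4 Proof of Corollary 4.1 (Sparse change in dependence)

Let $M=\lceil(kn)^{d/(2r+2d)}\rceil$. Then $M\ge k$ and $kb_M^2\asymp M/n$. Projection on the first $M$ coordinates gives $\Lambda_n\le kb_M^2+2M/n$.

For the reverse bound, place values $\pm b_M$, with random signs, on a uniform $k$-subset of the first $M$ coordinates. This prior gives $\Lambda_n\ge\frac12\min(kb_M^2,2M/n)$. Hence $\Lambda_n\asymp M/n$, and Theorem 1 gives the stated rate.

For joint training, let $w$ retain the $k$ entries of largest magnitude among the first $n$ entries of $\hat a_1-\hat a_0$. Let $\eta$ be the estimation error in those $n$ entries, and let $\delta'$ be the truncation of $\delta$ to them. Since $w$ is a best $k$-sparse approximation,
$$|w-\delta'|^2\le2\langle\eta,w-\delta'\rangle,\qquad\text{so}\qquad|w-\delta'|\le\sqrt{8k}\,\max_j|\eta_j|.\tag{4}$$
Hoeffding's inequality gives $\mathbb E\max_j|\eta_j|\le C\sqrt{\log(2n)/n}$, and $|\delta-\delta'|^2\le1/(4n)$. Predict by the sign of $f_w$ and conclude as in Step 1 of Appendix A.3. ∎

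### A.5 Reduction of the Gaussian model

Let $W,\xi_0,\xi_1$ be independent standard Gaussian vectors, independent of $\delta$. For measurable $s_0,s_1:\mathbb R^d\to\mathbb R$, define the smooth function
$$G(u,v)=\mathbb P\big(s_1(u+\xi_1/\sqrt n)>s_0(v+\xi_0/\sqrt n)\big),$$
and put
$$\operatorname{err}(G)=\tfrac12\mathbb E\big[1-G(W,W-\delta)+G(W+\delta,W)\big].$$

**Lemma 3.** *For any bounded prior on $\delta$, every class-wise classifier satisfies $\sup_{\bar\mu}\mathbb E_\delta R\ge\inf_G\operatorname{err}(G)$.*

**Proof.** Draw $\bar\mu\sim N(0,T^2I)$, and write the test point as $X=\mu_Y-W$. Then
$$\bar X_1=X+W+(1-Y)\delta+\xi_1/\sqrt n,\qquad\bar X_0=X+W-Y\delta+\xi_0/\sqrt n.$$
The within-class residuals are independent of all these variables.

Given $(Y,\delta,W,\xi_0,\xi_1)$, the law of $X$ is $N((Y-\frac12)\delta-W,\,T^2I)$. Replace $X$ throughout by an independent $N(0,T^2I)$ vector. This changes the joint law by $o(1)$ in total variation as $T\to\infty$. After the replacement, condition on $X$, the seed and the residuals. The conditional error is $\operatorname{err}(G)$ for some $G$. ∎

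**Sensitivity bounds.** Let $F^y_u$ be the law of $s_y(u+\xi_y/\sqrt n)$. Apply Lemma 1 to this score with $\xi=\sqrt n\,\xi_y$, and call the seminorm $N_y(u,\cdot)$. Here $M^2=\sqrt3\,n$, and $g_z$ is the derivative of the score's CDF with respect to $u$ in direction $z$. Therefore
$$|\langle z,\nabla_uG(u,v)\rangle|\le N_1(u,z),\tag{5}$$
$$|\langle z,\nabla_uG(u,v)-\nabla_uG(u,v')\rangle|\le N_1(u,z)\,d_K(F^0_v,F^0_{v'})^{1/4},\tag{6}$$
$$d_K(F^y_u,F^y_{u+z})\le\int_0^1N_y(u+\theta z,z)\,d\theta.\tag{7}$$
Bounds (5) and (6) also hold with the classes exchanged.

Now suppose that $W$, a random vector $g$, and a pair of random vectors $(\zeta,a)$ are independent, with $|a|\le1$. For any random variable $Q$,
$$\mathbb E\big[|Q|\,N_y(W+g+a,\zeta)\big]\le C\big(\mathbb E[Q^2e^{\langle W,a\rangle}]\big)^{1/2}\big(n\|\mathbb E\zeta\zeta^\top\|\big)^{1/2}.\tag{8}$$
This follows from Cauchy–Schwarz, Lemma 1(c), and the Gaussian shift identity
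$$\mathbb E\big[e^{-\langle W,a\rangle}N_y(W+g+a,\zeta)^2\big]=\mathbb E\big[e^{|a|^2/2}N_y(W+g,\zeta)^2\big].$$

**Error of a linear rule.** Put $\hat\delta=\bar X_1-\bar X_0$ and $\bar X=(\bar X_0+\bar X_1)/2$. These are independent given the parameters. For any $w=w(\hat\delta)$, the rule $\mathbb I\{\langle x-\bar X,w\rangle>0\}$ therefore has error
$$\mathbb E\,\Phi\Big(-\frac{\langle\delta,w\rangle}{2|w|\sqrt{1+1/(2n)}}\Big),\tag{9}$$
with $0/0=0$. For symmetric $A$, Algorithm 1 is this rule with $w=A\hat\delta$.

### A.6 Proof of Theorem 2 (Arbitrary structure)

**Step 1: Upper bounds.** Take the symmetric matrix of Lemma 2(a), so that $\mathbb E|w-\delta|^2\le\Lambda_n$. Assume $\delta\ne0$, and let $\chi$ be the cosine of the angle between $w$ and $\delta$, with $\chi=0$ if $w=0$. By (9), the excess risk is at most $|\delta|\,\mathbb E(1-\chi)+|\delta|/n$.

With $x=|w-\delta|/|\delta|$, we have $1-\chi\le2\min(x,x^2)$. A point-mass prior also gives $\Lambda_n\ge2|\delta|^2/(n+2)$. These facts prove part 3 and the upper bound in part 1.

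**Step 2: Midpoint form.** Fix a finitely supported prior, with $\Sigma=\mathbb E\delta\delta^\top$, and fix $G$. Put
$$D=|\delta|,\qquad Z=\langle W,\delta\rangle/D,\qquad H_\delta=G(W+\delta/2,\,W-\delta/2).$$
An atom at $\delta=0$ contributes nothing below. Shifting $W$ gives
$$\operatorname{err}(G)=\tfrac12+\mathbb E\big[e^{-D^2/8}\sinh(DZ/2)\,H_\delta\big].\tag{10}$$
The Bayes error is obtained by replacing $H_\delta$ with $H^*=\mathbb I\{Z<0\}$. The average excess error is therefore at least $\varepsilon/3$, where
$$\varepsilon_\delta=\mathbb E\big[|Z|\,|H_\delta-H^*|\,\big|\,\delta\big],\qquad\varepsilon=\mathbb E[D\varepsilon_\delta].$$
Since $H_\delta$ is continuous in $W$, we have $\varepsilon_\delta>0$. Splitting at $|Z|=\sqrt{\varepsilon_\delta}$ gives
$$\mathbb E\big[|H_\delta-H^*|\,\big|\,\delta\big]\le2\sqrt{\varepsilon_\delta}.\tag{11}$$

**Step 3: Small eigenvalues carry little mass.** Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $\lambda$. Put $\zeta=P\delta$, so that
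$$\|\mathbb E\zeta\zeta^\top\|\le\lambda,\qquad\langle\delta,\zeta\rangle=|\zeta|^2,\qquad m(\lambda):=\mathbb E|\zeta|^2=\sum_{\lambda_i\le\lambda}\lambda_i.$$

We differentiate $H_\delta$ in direction $\zeta$ near the Bayes boundary. Set $h^2=10\varepsilon_\delta$ and $\psi=\exp(-Z^2/(2h^2))$. Gaussian integration by parts gives
$$\mathbb E\big[D\psi\,\langle\zeta,\nabla_WH_\delta\rangle\big]=\mathbb E[H_\delta T],\qquad T=\psi\Big(D\langle W,\zeta\rangle+\frac{|\zeta|^2Z}{h^2}\Big).$$
We need three estimates.

First, $\mathbb E[D^2\psi^2e^{\pm DZ/2}]\le C\,\mathbb E[D^2h]\le C\sqrt\varepsilon$. Thus (5) and (8), with $g=0$ and $a=\pm\delta/2$, give
$$|\mathbb E[H_\delta T]|\le C\varepsilon^{1/4}\sqrt{n\lambda}.$$

Second, $\mathbb E[D\langle W,\zeta\rangle\mid Z,\delta]=|\zeta|^2Z$. Consequently,
$$\mathbb E[H^*T]=\mathbb E\big[|\zeta|^2(1+h^{-2})Z\psi\,\mathbb I\{Z<0\}\big]=-\frac{m(\lambda)}{\sqrt{2\pi}}.$$

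Third, apply Cauchy–Schwarz and (11) to the first term of $T$, and the definition of $h$ to the second. This gives
$$\mathbb E|(H_\delta-H^*)T|\le\sqrt2\,\varepsilon^{1/4}+m(\lambda)/10.$$

Together, these estimates show that
$$m(\lambda)\le C\varepsilon^{1/4}(1+\sqrt{n\lambda})\qquad\text{for all }\lambda>0.$$

**Step 4: Lower bound in part 1.** Grouping the eigenvalues dyadically,
$$\ell_n(\Sigma)\le\sum_i\min(\lambda_i,2/n)\le m(2/n)+\sum_{l\ge1}2^{1-l}\,m(2^{l+1}/n)\le C\varepsilon^{1/4}.$$
This holds for every $G$. Lemmas 3 and 2(a) now give $E_n\ge c\Lambda_n^4$.

**Step 5: Part 2.** Use the prior of Lemma 2(b), for which $D=\gamma\sqrt{\Lambda_n/8}$ is constant. By symmetry, $H_\delta$ in (10) can be replaced with $(H_\delta-H_{-\delta})/2$. By (5),
$$|H_\delta-H_{-\delta}|\le\int_{-1/2}^{1/2}\big[N_1(W+\theta\delta,\delta)+N_0(W-\theta\delta,\delta)\big]\,d\theta.$$
Apply (8) with $Q=\sinh(DZ/2)$. It gives
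$$\operatorname{err}(G)\ge\tfrac12-CD\sqrt{n\|\Sigma\|}\ge\tfrac12-C\gamma D.$$
The Bayes error is $\Phi(-D/2)\le\frac12-D/6$. Choose a small constant $\gamma$ and apply Lemma 3. ∎

### A.7 Proof of Theorem 3 (Only the covariance matters)

Put
$$\beta=\sqrt{n\|\Sigma\|/k},\qquad B=I-\Omega,\qquad V=\operatorname{tr}(\Omega\Sigma)=\mathbb E|\delta|^2-\ell_n(\Sigma).$$
The assumptions give $\beta\to0$, $\|\Sigma\|\to0$ and $k\Delta\beta=O(1)$. We also have
$$\Sigma B=\tfrac2n\Omega,\qquad\tfrac2n\|\Omega\|_F^2\le V\le\tfrac12n\|\Sigma\|k\Delta^2=O(1).$$
Let $\eta=(\xi_1-\xi_0)/\sqrt n$ and $w=\Omega(\delta+\eta)$.

**Step 1: Concentration and the upper bound.** Independent centered vectors $X_i$ with covariances $\Gamma_i$ satisfy
$$\operatorname{Var}\Big|\sum_iX_i\Big|^2=\sum_i\operatorname{Var}|X_i|^2+2\sum_{i\ne j}\operatorname{tr}(\Gamma_i\Gamma_j).$$
A Gaussian summand has $\operatorname{Var}|X_i|^2=2\operatorname{tr}\Gamma_i^2$. A summand bounded by $\Delta$ has $\operatorname{Var}|X_i|^2\le\Delta^2\operatorname{tr}\Gamma_i$.

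Both $w$ and $\Omega^{1/2}\delta$ have covariance $\Omega\Sigma$. Their squared norms therefore have mean $V$ and variance at most $(2\|\Sigma\|+\Delta^2)V$. In particular,
$$\mathbb E(|w|-\sqrt V)^2\le2\|\Sigma\|+\Delta^2\to0.\tag{12}$$
Also $\mathbb E\langle\Omega\delta,\eta\rangle^2\le2V/n$, so $\langle\delta,w\rangle-V\to0$ in probability.

Along subsequences where $V$ stays bounded away from zero, (9) shows that Algorithm 1 has error $\Phi(-\sqrt V/2)+o(1)$ for every $\bar\mu$. Where $V\to0$, a constant prediction has this error. This proves the upper bound.

**Step 2: Interpolating between the labels.** Fix $G$. All remainders below are uniform in $G$ and in $t\in[0,1]$. Define
$$G_t(z)=G(W+tz,\,W-(1-t)z),\qquad p(t)=\mathbb EG_t(\delta).$$
Then $\operatorname{err}(G)=\frac12(1-p(0)+p(1))$. Gaussian integration by parts gives
$$p'(t)=\mathbb E[\langle W,\delta\rangle G_t(\delta)]=\mathbb E[\langle W,\Omega\delta\rangle G_t(\delta)]+\mathbb E[\langle W,B\delta\rangle G_t(\delta)].\tag{13}$$

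Remove one effect by setting
$$\zeta=\zeta_k,\qquad\delta'=\delta-\zeta,\qquad u=W+t\delta',\qquad v=W-(1-t)\delta'.$$
Then $\zeta$ is independent of $(W,u,v)$, and $n\|\mathbb E\zeta\zeta^\top\|=\beta^2$. Lemma 1(c), (5) and (8) give
$$\|N_1(u,\zeta)\|_2+\|N_0(v,\zeta)\|_2\le C\beta,\qquad\mathbb E|G_t(\delta)-G_t(\delta')|\le C\beta.\tag{14}$$

Let $\mathcal A$ be the event $\{s_1(u+\xi_1/\sqrt n)>s_0(v+\xi_0/\sqrt n)\}$. Since $\mathbb E|\Omega\delta|^2\le V$, the bound (14) and Cauchy–Schwarz give
$$\mathbb P(\mathcal A)=p(t)+o(1),\qquad\mathbb E[\langle W,\Omega\delta\rangle G_t(\delta)]=\mathbb E[\langle W,\Omega\delta\rangle\mathbb I_{\mathcal A}]+o(1).\tag{15}$$

**Step 3: The response to one effect is linear.** Write $\nabla_t=t\nabla_u-(1-t)\nabla_v$. Since the effects are i.i.d. and centered,
$$\begin{aligned}
\mathbb E[\langle W,B\delta\rangle G_t(\delta)]
&=k\,\mathbb E\big[\langle W,B\zeta\rangle\big(G_t(\delta'+\zeta)-G_t(\delta')\big)\big]\\
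&=k\int_0^1\mathbb E\Big[\langle W,B\zeta\rangle\big\langle\zeta,\nabla_tG\big(u+\theta t\zeta,\ v-\theta(1-t)\zeta\big)\big\rangle\Big]\,d\theta.
\end{aligned}$$

Consider the expectation containing $\nabla_u$. Put $a=\theta t\zeta$ and $L=\exp(\langle W,a\rangle-|a|^2/2)$. Shifting $W$ by $a$ rewrites this expectation as
$$\mathbb E\big[L\,\langle W-a,B\zeta\rangle\,\langle\zeta,\nabla_uG(u,\,v-\theta\zeta)\rangle\big].$$
We make two replacements.

1. Replace $L\langle W-a,B\zeta\rangle$ with $\langle W,B\zeta\rangle$. Since $\|L-1\|_4\le C\Delta$, their difference has $L^2$ norm at most $C\Delta^2$. By (5) and (14), the cost is at most $C\Delta^2\beta$.
2. Replace $v-\theta\zeta$ with $v$. By (7) and (8), $\mathbb E\,d_K(F^0_{v-\theta\zeta},F^0_v)\le C\beta$. By (6) and Hölder's inequality with exponents $4,2,4$, the cost is at most $C\Delta\beta^{5/4}$.

The expectation containing $\nabla_v$ is handled in the same way, with $a=-\theta(1-t)\zeta$ and the classes exchanged. The total cost is at most
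$$Ck\Delta\beta\,(\Delta+\beta^{1/4})=o(1).$$

The gradient is now evaluated at $(u,v)$, which is independent of $\zeta$. Averaging over $\zeta$, and using $k\,\mathbb E\zeta\zeta^\top B=\frac2n\Omega$, gives
$$\mathbb E[\langle W,B\delta\rangle G_t(\delta)]=\tfrac2n\,\mathbb E\langle\Omega W,\nabla_tG(u,v)\rangle+o(1).\tag{16}$$

**Step 4: A differential inequality.** Decompose
$$\nabla_t=\tfrac12(\nabla_u-\nabla_v)+(t-\tfrac12)(\nabla_u+\nabla_v).$$
Integration by parts in $W$ shows that the second part contributes to (16) the amount
$$\tfrac2n(t-\tfrac12)\,\mathbb E\big[(\langle W,\Omega W\rangle-\operatorname{tr}\Omega)\,G(u,v)\big].$$
Its absolute value is at most $\sqrt2\|\Omega\|_F/n\le\sqrt{V/n}=o(1)$.

For the first part, we have
$$\nabla_uG(u,v)=\sqrt n\,\mathbb E[\xi_1\mathbb I_{\mathcal A}\mid W,\delta'],\qquad\nabla_vG(u,v)=\sqrt n\,\mathbb E[\xi_0\mathbb I_{\mathcal A}\mid W,\delta'].$$
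It therefore contributes exactly $\mathbb E[\langle W,\Omega\eta\rangle\mathbb I_{\mathcal A}]$. Combining this with (13) and (15),
$$p'(t)=\mathbb E[\langle W,w\rangle\mathbb I_{\mathcal A}]+o(1).$$

Since $W$ is independent of $w$, we can write $\langle W,w\rangle=|w|Z$ with $Z$ standard normal. By (12), $|w|$ may be replaced with $\sqrt V$ at cost $o(1)$.

Put $J=\varphi\circ\Phi^{-1}$, a uniformly continuous function on $[0,1]$. Among events of a given probability, a lower tail of $Z$ minimizes the integral of $Z$. Hence $\mathbb E[Z\mathbb I_{\mathcal A}]\ge-J(\mathbb P(\mathcal A))$, and
$$p'(t)\ge-\sqrt V\,J(p(t))-o(1).$$

**Step 5: Integration.** Fix $\epsilon\in(0,\frac12)$ and put $\tilde p=\epsilon+(1-2\epsilon)p$. Then $J(\tilde p)\ge\max\{J(p),J(\epsilon)\}$. Thus $x(t)=\Phi^{-1}(\tilde p(t))$ satisfies $x'(t)\ge-\sqrt V-o(1)$, and $x(1)\ge x(0)-\sqrt V-o(1)$.

Since $|\tilde p-p|\le\epsilon$,
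$$\operatorname{err}(G)\ge\tfrac12\big[\Phi(-x(0))+\Phi(x(0)-\sqrt V)\big]-\epsilon-o(1)\ge\Phi(-\sqrt V/2)-\epsilon-o(1).$$
The last step holds because the bracket is minimized at $x(0)=\sqrt V/2$. Apply Lemma 3 and let $\epsilon\downarrow0$. ∎

### A.8 Proof of Corollary 4.2 (Nearest centroid is exactly minimax)

The assumptions imply that $d\to\infty$, that $D$ is bounded away from zero, and that $(1+D^2)\,nD^2/d=O(1)$.

**Step 1: Upper bound.** Take $w=\hat\delta$ in (9). Uniformly over $|\delta|\ge D$,
$$\langle\delta,\hat\delta\rangle=|\delta|^2(1+o_p(1)),\qquad|\hat\delta|^2=(|\delta|^2+2d/n)(1+o_p(1)).$$
The function $x\mapsto x^2/\sqrt{x^2+2d/n}$ is increasing for $x>0$. The worst-case error is therefore at most $\Phi(-\sqrt V/2)+o(1)$.

**Step 2: Lower bound.** Fix $\epsilon>0$ and put $D'=(1+\epsilon)D$. Let $\zeta_i=\pm D'\theta_i/\sqrt k$, with independent uniform signs and with $\theta_i$ drawn independently from an isotropic law on $\Theta$. Then $\Sigma=D'^2I/d$, so Theorem 3 applies, and
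$$\mathbb E|\delta|^2-\ell_n(\Sigma)=\frac{D'^4}{D'^2+2d/n}\le(1+\epsilon)^4V+o(1).$$
The variance identity in Appendix A.7 gives $\operatorname{Var}|\delta|^2\le2D'^4/d$. Hence $\mathbb P(\delta\in\mathcal D)\to1$, and the minimax error is at least $\Phi(-(1+\epsilon)^2\sqrt V/2)-o(1)$. Letting $\epsilon\downarrow0$ proves the corollary.

**Step 3: The comparison with joint training.** For coordinate sparsity, let $w$ retain the $k$ entries of $\hat\delta$ of largest magnitude. As in (4), $|w-\delta|=O_p(\sqrt{k\log d/n})$ uniformly over $\mathcal D$. When $D$ is fixed and $k\log d=o(n)$, formula (9) gives worst-case error $\Phi(-D/2)+o(1)$. ∎
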